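# A Short Convergence Proof for Stochastic Three-Operator Splitting in Nonconvex and Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Liu, Zhang, Gao and Cai introduced stochastic three-operator splitting (STOS) for a nonconvex planning problem in FLASH radiotherapy. We give a short proof of its convergence. One descent inequality, stated for the objective plus a single square, yields the $\mathcal O(1/T)$ rate for unbiased estimators and the square summability of the steps for variance-reduced estimators. One further inequality for real sequences yields finite length in expectation on semi-algebraic problems. No Hessian and no Kurdyka–Łojasiewicz inequality in expectation are needed. We also show that the finite-length theorem is false in its printed generality. Our version has two additional hypotheses, neither of which can be dropped, and it covers SAGA, SAG, SARAH and SVRG.

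**Key words.** Nonconvex optimization · three-operator splitting · variance reduction · Kurdyka–Łojasiewicz inequality · finite length

**AMS subject classifications.** 90C15 · 90C26 · 65K05

## 1 Introduction

### 1.1 Background

Treatment planning in FLASH proton radiotherapy leads to a very large least-squares problem with two constraint sets, one of them nonconvex. Splitting methods treat the two sets separately, and sampling reduces the cost of the least-squares gradient. Bian, Liu, Zhang, Gao and Cai [1] combined these ideas and developed a convergence theory for the resulting method. This paper simplifies that theory and corrects it where necessary.

### 1.2 Model and Algorithm

The problem is
$$\min_{x\in\mathbb R^n}\ \Theta(x):=F(x)+G(x)+H(x),$$
where $F$ and $H$ are smooth, $G$ is proper and closed, and all three may be nonconvex. STOS is the Davis–Yin method [5] with an estimator $\widetilde\nabla H$ in place of $\nabla H$.

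**Algorithm 1 (STOS [1]).** Given $\gamma>0$ and $x_0$, compute for $t=1,2,\dots$
$$
\begin{aligned}
y_t&\in\operatorname{prox}_{\gamma F}(x_{t-1}),\\
z_t&\in\operatorname{prox}_{\gamma G}\big(2y_t-\gamma\widetilde\nabla H(y_t)-x_{t-1}\big),\\
x_t&=x_{t-1}+z_t-y_t .
\end{aligned}
$$

Three theorems come with proofs in [1]. Theorem 3.5 there gives an $\mathcal O(1/T)$ rate for unbiased estimators. For variance-reduced estimators, Theorem 3.7 gives descent and square summability, and Theorem 3.9 gives finite length in expectation. We treat all three, the last being the main one.

### 1.3 Related work

For exact gradients, Themelis and Patrinos [12] (for $H=0$) and Liu and Yin [10] used the fact that $z_t$ is a forward–backward step from $y_t$. We start from the same observation. We combine it with the standard three-point estimate for an inexact proximal gradient step; see Reddi et al. [11] and Driggs et al. [7, Lemma 2.5]. The analysis in [1] builds instead on the energy estimates of Bian and Zhang [2].

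For variance-reduced estimators, the abstract definition and the idea of adding a variance term to the energy come from [7]. The finite-length proof in [1] also takes from [7] a Kurdyka–Łojasiewicz (KL) inequality between expectations. N. Zhang [13] showed that this inequality does not follow from the ordinary KL property and the usual descent conditions. That paper proves a finite-length principle assuming compactness and a deterministic limiting value. Fest, Repetti and Chouzenoux [8] treat smooth problems in which the Lyapunov values eventually stay above their limit. We make neither assumption about the limit.

Our compactness argument is a variant of the uniformization of Bolte, Sabach and Teboulle [4]. Working on both sides of finitely many critical levels is also a known idea; see Dereich and Kassing [6] and Josz [9].

### 1.4 Contributions

1. We derive the unbiased rate and the variance-reduced descent theorem from one short lemma (Lemma A.1). It replaces the four-variable merit function of [1] and the estimates imported from [2], and it allows larger step sizes under the convention $l\ge0$ of Section 3.

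2. We derive finite length in expectation from a weighted telescoping inequality for real sequences (Lemma A.2), which is the new ingredient. The bounded Hessian, the supermartingale convergence theorem and the KL inequality in expectation used in [1] all disappear. Beyond basic subdifferential calculus, we quote only the deterministic fact that semi-algebraic functions have a KL exponent.

3. We show that [1, Theorem 3.9] is false as printed. Our version asks that the variance bound involve only past steps, as it does for all four estimators considered in [1]. When the KL exponent exceeds $1/2$, it also asks that the free constant $C_1$ in the step-size rule of [1] be large enough. Counterexamples show that neither condition can be dropped. Two smaller corrections, a numerical factor and a sign convention, are justified in the same way.

**Notations and paper organization.** We write $\partial$ for the limiting subdifferential and call $z$ stationary if $0\in\partial\Theta(z)$. The set $\operatorname{prox}_{\gamma G}(v)$ consists of the minimizers of $G+\frac1{2\gamma}\|\cdot-v\|^2$. Section 2 contains the definitions, Section 3 the theorems, Section 4 the counterexamples and Section 5 the conclusion. The proofs are in Appendix A.

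## 2 Notation and preliminaries

Put
$$f=F+H,\qquad e_t=\widetilde\nabla H(y_t)-\nabla H(y_t),\qquad y_0=y_1 .$$
Let $\mathbb E_t$ be the expectation conditional on the history $\mathcal F_t$ before $\widetilde\nabla H(y_t)$ is drawn. Thus $z_{t-1}$ and $y_t$ are $\mathcal F_t$-measurable. As usual, proximal points are selected measurably and each $e_t$ is square integrable.

### 2.1 Unbiased Gradient Estimator

**Definition 2.1.** Let $\nabla H(x,\xi)$ have mean $\nabla H(x)$ and variance at most $\sigma^2$ for every $x$. The *SGD estimator with batch size $b$* averages $b$ fresh independent samples. In particular, $\mathbb E\|e_t\|^2\le\sigma^2/b$.

### 2.2 Variance-Reduced Gradient Estimator

**Definition 2.2.** Consider constants $V_1,V_\Upsilon\ge0$ and $\rho\in(0,1]$, integrable $\mathcal F_t$-measurable variables $\Upsilon_t\ge0$, and the inequalities
$$\mathbb E_t\|e_t\|^2\le\Upsilon_t+V_1R_t,\qquad \mathbb E_t\Upsilon_{t+1}\le(1-\rho)\Upsilon_t+V_\Upsilon R_t. \tag{2.1}$$

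- The estimator is *variance-reduced* if (2.1) holds with $R_t=\mathbb E_t\|y_{t+1}-y_t\|^2+\|y_t-y_{t-1}\|^2$.
- It is *non-anticipating* if (2.1) holds with $R_t=\|y_t-y_{t-1}\|^2$.

In either case we put $V=V_1+V_\Upsilon/\rho$.

The definition in [1, 7] also requires a first-moment bound and a convergence property of $\Upsilon_t$. Our proofs use neither.

**Proposition 2.3.** *Let $H=\frac1N\sum_{i=1}^NH_i$, with each $\nabla H_i$ $\beta$-Lipschitz. Then SAGA, SAG, SARAH and SVRG with uniformly drawn batches are non-anticipating.*

The standard computations are included in Appendix A.4.

### 2.3 Kurdyka–Łojasiewicz property

**Definition 2.4.** The function $\Theta$ has *KL exponent* $\theta\in[\frac12,1)$ on a set $K$ if, for each $\bar z\in K\cap\operatorname{dom}\Theta$, there are $\varepsilon,C>0$ such that
$$|\Theta(z)-\Theta(\bar z)|^\theta\le C\operatorname{dist}(0,\partial\Theta(z))$$
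whenever $\|z-\bar z\|<\varepsilon$ and $|\Theta(z)-\Theta(\bar z)|<\varepsilon$.

This is the two-sided form of the inequality. It remains true when $\theta$ is increased, so requiring $\theta\ge\frac12$ loses nothing.

A proper closed semi-algebraic function has a KL exponent on every compact set. Indeed, it has finitely many stationary values, and near each of them the inequality holds on a given bounded set with some exponent below $1$ [3, Corollary 9, Theorem 11 and Corollary 12]. At a nonstationary point every exponent works, by the closedness of $\partial\Theta$.

## 3 Convergence analysis

Algorithm 1 does not define $z_0$, so we fix any $z_0\in\operatorname{dom}G$.

**Assumption 3.1.**

- (a1) $\nabla F$ is $L$-Lipschitz.
- (a2) $G$ is proper and closed, and $\operatorname{prox}_{\gamma G}$ has nonempty values.
- (a3) $\nabla H$ is $\beta$-Lipschitz.
- (a4) There is a constant $\Theta_*$ with $\Theta(z_t)\ge\Theta_*$ for all $t$.

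A lower bound of the kind in (a4) is used tacitly in [1]. It holds if $\Theta$ is bounded below, or if the $z_t$ stay in a fixed compact set.

Our energy and step-size margin are
$$W_t=\Theta(z_t)+\frac1\gamma\|z_t-y_{t+1}\|^2,\qquad \kappa=\frac1{2\gamma}-2L-\frac{1+\beta}2 .$$

For comparison, let $F+\frac l2\|\cdot\|^2$ be convex and let $C_1>0$. The step-size rules of [1] are $\Lambda>0$ and $\Lambda_1>0$, where
$$
\begin{aligned}
\Lambda&=\frac{1-\gamma(1+l+2\beta)}{2\gamma}-\frac{(3\gamma+2)(\gamma L^2+2l+2L)}2,\\
\Lambda_1&=\Lambda-C_1-5V-(1+\gamma L)^2 .
\end{aligned}
$$
We take $l\ge0$, which places no restriction on $F$. Negative $l$ is permitted in [1], but the rules are then insufficient (Example 4.3). For $l\ge0$, dropping nonpositive terms gives
$$\Lambda\le\kappa,\qquad \Lambda_1\le\kappa-C_1-5V-1. \tag{3.1}$$

### 3.1 Convergence rate for unbiased gradient estimators

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\kappa>0$, as is the case when $\Lambda>0$. Run STOS with the SGD estimator and $b=T$, and draw $\tau$ uniformly and independently from $\{1,\dots,T\}$. With $\delta_0=W_0-\Theta_*$,*
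$$\mathbb E\operatorname{dist}^2(0,\partial\Theta(z_\tau))\le\frac{2(1+\gamma L+\gamma\beta)^2}{\gamma^2\kappa}\cdot\frac{\delta_0+\sigma^2}T+\frac{2\sigma^2}T .$$

**Remark 3.3.** Since $(1+\gamma L+\gamma\beta)^2\le2(1+\gamma L)^2(1+\gamma^2\beta^2)$, this bound is at most $8$ times the expression printed in [1, Theorem 3.5]. The proof there needs the same factor: it uses $\|\sum_{i=1}^4v_i\|^2\le\frac12\sum_i\|v_i\|^2$, where $\frac12$ should be $4$. Example 4.4 shows that the printed constant fails. The initial gap $\delta_0$ is measured here with $W_0$, and in [1] with the merit function used there.

### 3.2 Convergence for variance-reduced gradient estimators

For $C_1\ge0$, define
$$\Psi_t=W_{t-1}+\frac1\rho\Upsilon_t+(V+C_1)\|y_t-y_{t-1}\|^2 .$$

**Theorem 3.4.** *Let Assumption 3.1 hold, let $\kappa>0$, and let the estimator be variance-reduced. Then, for $t\ge1$,*
$$\mathbb E_t\big[\Psi_{t+1}+C_1\|y_t-y_{t-1}\|^2+(\kappa-2V-C_1)\|y_{t+1}-y_t\|^2\big]\le\Psi_t. \tag{3.2}$$
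*If $\kappa>2V$, then*
$$\sum_{t\ge1}\big(\|y_{t+1}-y_t\|^2+\|x_t-x_{t-1}\|^2+\|z_t-y_t\|^2+\|e_t\|^2\big)$$
*has finite expectation, and hence is finite almost surely.*

**Remark 3.5.** By (3.1), $\kappa-2V-C_1\ge\Lambda_1$. Thus we obtain the conclusions of [1, Theorem 3.7], with a simpler energy, for the whole class of estimators considered there.

We now state the main theorem.

**Theorem 3.6.** *Let (a1)–(a3) hold, let $F,G,H$ be semi-algebraic, and let the estimator be non-anticipating. Suppose that the $z_t$ lie almost surely in a fixed compact set $K$, and let $\theta$ be a KL exponent of $\Theta$ on $K$. If*
$$\kappa>4V+\frac\theta{1-\theta}, \tag{3.3}$$
*then*
$$\sum_t\mathbb E\|x_{t+1}-x_t\|<\infty,\qquad\sum_t\mathbb E\|y_{t+1}-y_t\|<\infty,\qquad\sum_t\mathbb E\|z_{t+1}-z_t\|<\infty .$$
*Moreover, $y_t$ and $z_t$ converge almost surely to a common, possibly random, stationary point of $\Theta$.*

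**Remark 3.7.** The proof of [1, Theorem 3.9] uses $\Lambda_1>0$ and bounded iterates, although the statement lists neither. By (3.1), condition (3.3) follows from
$$\Lambda_1>0\quad\text{with}\quad C_1\ge\frac{2\theta-1}{1-\theta}.$$
For $\theta=\frac12$ this is the unchanged rule of [1]. The alternative of finite termination in [1] is not needed.

We do not reproduce the tail estimate appended to [1, Theorem 3.9], because it is expressed through objects supplied by the KL inequality in expectation. The pathwise bound (A.10) takes its place. We make no claim about the rates stated without proof in [1, Theorem 3.10].

## 4 Counterexamples

This section justifies our departures from the printed statements. The proofs of the theorems do not depend on it.

### 4.1 The finite-length theorem

In both examples $F=0$ and $G$ is the indicator of a planar set. Hence $y_{t+1}=x_t=z_t$ is a projection of $y_t-\gamma(\nabla H(y_t)+e_t)$ onto that set. The data are semi-algebraic, $\beta=1$, the iterates are uniformly bounded, and $\Lambda_1>0$ for small $\gamma$. Both estimators also meet the two further requirements in the definition of [1, 7].

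**Example 4.1 (anticipation cannot be allowed).** Fix $\gamma\in(0,1)$ and $V>0$, and put $h=\gamma\sqrt{V/8}$. Take the set $\{0,1\}\times\mathbb R$ and
$$H(u,v)=\frac{v^2}2-\frac u{2\gamma},\qquad y_1=(0,-h),\qquad \varepsilon_t=(-1)^t\frac h\gamma\Big(\frac{1-\gamma}t+\frac1{t+1}\Big).$$
The KL exponent is $\frac12$. Write $y_t=(u_t,v_t)$. If $u_t=1$, let $e_t=0$. If $u_t=0$, let $e_t=(-|\varepsilon_t|,\varepsilon_t)$ with probability $(t+1)^{-2}$, and $e_t=(|\varepsilon_t|,\varepsilon_t)$ otherwise. The first choice moves $u$ to $1$, where it stays. The second keeps $u=0$. As long as $u_t=0$, we have $v_t=(-1)^th/t$.

The variable $\Upsilon_t=\|e_t\|^2\le V/t^2$ is $\mathcal F_t$-measurable. When $u_t=0$,
$$\mathbb E_t\Upsilon_{t+1}\le V(t+1)^{-2}\le V\,\mathbb E_t\|y_{t+1}-y_t\|^2 .$$
So the estimator is variance-reduced with $\rho=1$, $V_1=0$ and $V_\Upsilon=V$.

No iterate is stationary, since $v_t\ne0$. With probability $\prod_{t\ge1}(1-(t+1)^{-2})=\frac12$, the coordinate $u$ never moves and the length is at least $\sum_t h/t=\infty$. Thus both alternatives of [1, Theorem 3.9] fail, however small $\gamma$ is.

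**Example 4.2 (the step size must depend on $\theta$).** Fix $\gamma\in(0,\frac12)$, $V>0$ and an integer $m\ge2$ with $V\gamma^3m>8$. For a small $\bar u>0$, take the cusp
$$\{(u,v):0\le u\le\bar u,\ |v|=u^m\}\qquad\text{and}\qquad H(u,v)=-\tfrac12v|v| .$$
The KL exponent is $1-\frac1{2m}$. Below, $o(1)$ refers to $\bar u\to0$.

An exact step from $(u,\pm u^m)$ stays on its branch. Its new abscissa $u'$ lies between $u$ and $(1\pm\gamma)^{1/m}u$. If $u'<\bar u$, the optimality condition is $u'-u=m(u')^{m-1}\big((1\pm\gamma)u^m-(u')^m\big)$, so
$$u'-u=\pm(1+o(1))\gamma m\,u^{2m-1}.$$
If $u'=\bar u$, this holds with "$\le$". Thus exact steps move outward on the upper branch and toward the origin on the lower one.

The error $e_t=(0,2v/\gamma)$ produces the exact step from the mirror point $(u,-v)$. Call this a *flip*. An *attempt* is a flip with probability $2|\ln(u'/u)|$ and an exact step otherwise. For an attempt at a time $t\ge2$ with $u<\bar u$,
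$$\mathbb E_t\|e_t\|^2\le(1+o(1))\frac{8m}\gamma u^{4m-2},\qquad \|y_t-y_{t-1}\|^2\ge(1+o(1))\gamma^2m^2u^{4m-2}.$$
Hence $\mathbb E_t\|e_t\|^2\le V\|y_t-y_{t-1}\|^2$ when $\bar u$ is small. An estimator built from attempts and exact steps is therefore non-anticipating, with $\Upsilon_t=0$.

Let $b_k=\bar u/(6k)$ and $y_1=(b_1,b_1^m)$. Round $k$ starts on the upper branch with $u\le\frac32b_k$ and has two parts.

1. Take exact steps until $u\ge2b_k$, at which point $u\le3b_k$. Then make attempts until a flip occurs. If $\bar u$ is reached first, use exact steps forever.
2. On the lower branch, take exact steps until $u\le b_{k+1}$. Then make attempts until a flip occurs.

The probability that all attempts fail between abscissas $u$ and $\tilde u$ is at most $e^{-2|\ln(\tilde u/u)|}$. So the second part ends almost surely, and the first reaches $\bar u$ with probability at most $1/(4k^2)$. Since $\sum_k1/(4k^2)<\frac12$, all rounds are completed with probability greater than $\frac12$. On that event no iterate is stationary, and the length is at least $\sum_kb_k/2=\infty$.

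### 4.2 The constants

Both examples are one-dimensional and use exact gradients.

**Example 4.3 (negative $l$).** Let $F=\frac3{8\gamma}x^2$, $H=\frac3{20\gamma}x^2$, $G=-|x|$ and $l=-L$. Then $2\gamma\Lambda=\frac1{40}-\frac{43}{16}\gamma$, so $\Lambda,\Lambda_1>0$ for small $\gamma$. From $x_0=5\gamma/7$ we get $y_1=20\gamma/49$, $z_t=-\frac52y_t$ and $y_{t+1}=-y_t$. The iterates cycle, with $|\Theta'(z_t)|=\frac1{14}$.

**Example 4.4 (the factor in the unbiased rate).** Let $F=H=0$, $\gamma=\frac14$, $T=1$ and $x_0=y_0=z_0=0$. Put $G(0)=0.6/\gamma$, $G(z)=(1-z)/\gamma$ for $|z-1|\le0.1$, and $G=+\infty$ elsewhere. Then $z_1=1$ and $|\Theta'(z_1)|^2=\gamma^{-2}$. Under either definition, $\delta_0\le0.7/\gamma$. With $l=0$ and $L,\beta\to0$, the bound printed in [1] tends to $\delta_0/(\gamma(1-\gamma))<\gamma^{-2}$.

## 5 Conclusion

The convergence of STOS follows from one comparison in the $z$-subproblem, one inequality for real sequences, and the deterministic KL inequality. For abstract estimators, the step size that guarantees finite length must depend on the KL exponent. We do not know whether this dependence can be removed for a particular estimator such as SAGA.

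## A Proofs of main theorems

### A.1 Basic Lemmas

Put $D_t=\max\{\|z_t-y_t\|,\|y_{t+1}-y_t\|\}$.

**Lemma A.1.** *Let (a1)–(a3) hold, and let $\eta>0$ satisfy $\kappa_\eta:=\kappa-\frac{\eta-1}2>0$. Then, for $t\ge1$,*
$$W_t+\kappa_\eta D_t^2\le W_{t-1}+\frac1\eta\|e_t\|^2, \tag{A.1}$$
$$\operatorname{dist}(0,\partial\Theta(z_t))\le\Big(\frac1\gamma+L+\beta\Big)D_t+\|e_t\|, \tag{A.2}$$
$$\|z_t-y_{t+1}\|\le\gamma LD_t. \tag{A.3}$$

*Proof.* The condition $\kappa_\eta>0$ gives $\gamma L<\frac14$ and $\mu:=\frac12(L+\beta+\eta)<\frac1{2\gamma}$.

Optimality of $y_t$ means $x_{t-1}=y_t+\gamma\nabla F(y_t)$. The $x$-update therefore reads
$$z_t-y_{t+1}=\gamma\big(\nabla F(y_{t+1})-\nabla F(y_t)\big).$$
This gives (A.3), and also $\|z_t-y_t\|\ge(1-\gamma L)D_t$.

The $z$-update reads $z_t\in\operatorname{prox}_{\gamma G}\big(y_t-\gamma(\nabla f(y_t)+e_t)\big)$. Equivalently, $z_t$ minimizes
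$$Q(z)=G(z)+f(y_t)+\langle\nabla f(y_t)+e_t,z-y_t\rangle+\frac1{2\gamma}\|z-y_t\|^2 .$$
Hence $\frac1\gamma(y_t-z_t)+\nabla f(z_t)-\nabla f(y_t)-e_t\in\partial\Theta(z_t)$, which gives (A.2).

By smoothness of $f$ and Young's inequality, every $z\in\operatorname{dom}G$ satisfies
$$\Big|Q(z)-\Theta(z)-\frac1{2\gamma}\|z-y_t\|^2\Big|\le\mu\|z-y_t\|^2+\frac1{2\eta}\|e_t\|^2 .$$
Since $Q(z_t)\le Q(z_{t-1})$ and $\frac1{2\gamma}+\mu\le\frac1\gamma$, we obtain
$$\Theta(z_t)+\Big(\frac1{2\gamma}-\mu\Big)\|z_t-y_t\|^2\le W_{t-1}+\frac1\eta\|e_t\|^2 .$$
As $\|z_t-y_t\|^2\ge(1-2\gamma L)D_t^2$, the second term on the left is at least $(\frac1{2\gamma}-\mu-L)D_t^2=(\kappa_\eta+\frac L2)D_t^2$. Finally, $W_t-\Theta(z_t)\le\gamma L^2D_t^2\le\frac L2D_t^2$ by (A.3). This proves (A.1). ∎

With (a4), induction in (A.1) shows that $W_t$ and $D_t^2$ are integrable.

The classical KL argument divides the descent inequality by $|u_t|^\theta$, where $u_t$ is the gap to a critical value. With noise the gap can cross zero, and this weight can jump. The next lemma replaces $|u_t|$ by a scale that shrinks only slowly.

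**Lemma A.2.** *Let $\theta\in(0,1)$, $\alpha=1-\theta$, $\eta=(1+\theta)/\alpha$, $q\in[\frac12,1)$ and $B>0$. Suppose that*
$$u_t=u_{t-1}-p_t+\nu_t,\qquad p_t,\nu_t\ge0,\qquad |u_0|\le B,\qquad u_t\ge-B .$$
*Define $s_0=B$, $s_t=\max\{|u_t|,qs_{t-1}\}$ and $w_t=s_t^{-\theta}$. Then $qw_t\le w_{t-1}$ and, for every $T$,*
$$\frac12\sum_{t=1}^Tw_tp_t\le\frac{2B^\alpha}\alpha+\eta\sum_{t=1}^Tw_{t-1}\nu_t .$$

*Proof.* The first claim follows from $s_t\ge qs_{t-1}$. For the second, let
$$J(u,s)=\frac\theta\alpha s^\alpha+s^{-\theta}\min\{u,\eta u\}\qquad(s>0).$$
This function has three properties.

- (i) Its slopes in $u$ lie between $s^{-\theta}$ and $\eta s^{-\theta}$.
- (ii) $\partial_sJ=\theta s^{-\theta-1}(s-\min\{u,\eta u\})$. So $J$ decreases in $s$ for $s<u$ and increases for $s>u$.
- (iii) $J(\pm s,s)=\pm s^\alpha/\alpha$.

Write $u,s,w$ for the values at time $t-1$, and $u',s',w',p,\nu$ for those at time $t$. Note that $|u|\le s$.

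If $u'\ge-s$, then either $|u'|\le s'\le s$ or $s<s'=u'$. In both cases (ii), followed by (i), gives
$$J(u',s')\le J(u',s)\le J(u,s)-wp+\eta w\nu .$$

If $u'<-s$, then $s'=-u'$ and $w'\le w$. Passing through the point $(-s,s)$ and using (i) and (iii), we get
$$J(u,s)-J(u',s')\ge w(u+s)+\int_s^{s'}r^{-\theta}\,dr\ge w'(u+s')=w'(p-\nu).$$

In either case $\frac12w'p\le J(u,s)-J(u',s')+\eta w\nu$. Now sum over $t$. By (i) and (iii), $J(u_0,s_0)\le B^\alpha/\alpha$. If $u_T\ge0$, then $J(u_T,s_T)\ge0$. Otherwise (ii) and (iii) give $J(u_T,s_T)\ge J(u_T,|u_T|)\ge-B^\alpha/\alpha$. ∎

**Lemma A.3.** *Let $\Theta$ have KL exponent $\theta$ on a compact set $K$, and let $M>0$. Let $Z$ be the set of $z\in K$ that belong to $\operatorname{prox}_{\gamma G}(v)$ for some $\|v\|\le M$. Then $Z$ is compact and $\Theta$ is continuous on $Z$. Moreover, there are a finite set $\mathcal C\subset\mathbb R$ and a constant $C$ with*
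$$\min_{c\in\mathcal C}|\Theta(z)-c|^\theta\le C\operatorname{dist}(0,\partial\Theta(z))\qquad(z\in Z).$$

*Proof.* Let $z^j\in Z$ converge to $z$. After passing to a subsequence, the associated $v^j$ converge to some $v$. For every $x$,
$$G(z^j)+\tfrac1{2\gamma}\|z^j-v^j\|^2\le G(x)+\tfrac1{2\gamma}\|x-v^j\|^2 .$$
Lower semicontinuity gives $z\in\operatorname{prox}_{\gamma G}(v)$, and the choice $x=z$ then gives $G(z^j)\to G(z)$. This proves compactness and continuity.

Consequently, the inequality of Definition 2.4 holds on a relative neighborhood of each point of $Z$. Take a finite subcover, and let $\mathcal C$ consist of the values of $\Theta$ at its centers. ∎

### A.2 Convergence rate for unbiased gradient estimators

*Proof of Theorem 3.2.* Sum (A.1) with $\eta=1$ and use $\mathbb E\|e_t\|^2\le\sigma^2/T$. This gives $\kappa\sum_{t=1}^T\mathbb ED_t^2\le\delta_0+\sigma^2$. By (A.2),
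$$\mathbb E\operatorname{dist}^2(0,\partial\Theta(z_t))\le2\Big(\frac1\gamma+L+\beta\Big)^2\mathbb ED_t^2+\frac{2\sigma^2}T .$$
Average over $t=1,\dots,T$. ∎

### A.3 Convergence for variance-reduced gradient estimators

*Proof of Theorem 3.4.* Add $1/\rho$ times the second inequality of (2.1) to the first:
$$\mathbb E_t\Big[\|e_t\|^2+\frac1\rho\Upsilon_{t+1}\Big]\le\frac1\rho\Upsilon_t+VR_t. \tag{A.4}$$
Adding the conditional expectation of (A.1), with $\eta=1$, gives (3.2).

Suppose $\kappa>2V$. Since $\Psi_t\ge\Theta_*$, summing (3.2) with $C_1=0$ gives $\sum_t\mathbb E\|y_{t+1}-y_t\|^2<\infty$. Summing (A.4) then gives $\sum_t\mathbb E\|e_t\|^2<\infty$, and summing (A.1) gives $\sum_t\mathbb ED_t^2<\infty$. Finally, $x_t-x_{t-1}=z_t-y_t$. ∎

*Proof of Theorem 3.6.* Throughout, $C$ denotes deterministic constants independent of $t$ and $T$. Condition (a4) holds because $K$ is compact. Take $\eta=\frac{1+\theta}{1-\theta}$ and $q=1-\frac\rho2$. Then (3.3) says that $\kappa_\eta>4V$. Put
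$$p_t=W_{t-1}-W_t+\frac1\eta\|e_t\|^2,\qquad a_t=p_t+\|e_t\|^2 .$$
By (A.1), telescoping and Theorem 3.4,
$$p_t\ge\kappa_\eta D_t^2,\qquad|W_t-W_{t-1}|\le a_t,\qquad\sum_t\mathbb Ea_t<\infty. \tag{A.5}$$
We shall show that $\sum_t\mathbb E\sqrt{a_t}<\infty$.

**Step 1: finitely many levels.** If $a_t\le1$, then $D_t\le\kappa_\eta^{-1/2}$ and $\|e_t\|\le1$. Since $z_t\in K$, the point $y_t-\gamma(\nabla f(y_t)+e_t)$ then has norm at most a fixed $M$, so $z_t\in Z$. Lemma A.3, (A.2), (A.3) and $\theta\ge\frac12$ give
$$\min_{c\in\mathcal C}|W_t-c|^\theta\le C\sqrt{a_t}\qquad\text{whenever }a_t\le1. \tag{A.6}$$

**Step 2: a weighted sum at each level.** Choose $B>0$ with $B\ge|W_0-c|$ and $B\ge c-\Theta_*$ for all $c\in\mathcal C$. Fix $c\in\mathcal C$, and apply Lemma A.2 to $u_t=W_t-c$ and $\nu_t=\|e_t\|^2/\eta$. This gives scales $s_t=s_t(c)$ and weights $w_t=w_t(c)$ with
$$\frac12\sum_{t=1}^Tw_tp_t\le C+\sum_{t=1}^Tw_{t-1}\|e_t\|^2. \tag{A.7}$$

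Add $2/\rho$ times the second inequality of (2.1) to the first. Since the estimator is non-anticipating,
$$\mathbb E_t\Big[\|e_t\|^2+\frac2\rho\Upsilon_{t+1}\Big]\le\frac{2q}\rho\Upsilon_t+2V\|y_t-y_{t-1}\|^2 .$$
Multiply by $w_{t-1}$, which is bounded and $\mathcal F_t$-measurable, and use $w_{t-1}\ge qw_t$:
$$\mathbb E\big[w_{t-1}\|e_t\|^2\big]\le\frac{2q}\rho\mathbb E\big[w_{t-1}\Upsilon_t-w_t\Upsilon_{t+1}\big]+2V\,\mathbb E\big[w_{t-1}\|y_t-y_{t-1}\|^2\big].$$
Summing, and using $y_0=y_1$ and (A.5), we obtain
$$\sum_{t=1}^T\mathbb E\big[w_{t-1}\|e_t\|^2\big]\le C+\frac{2V}{\kappa_\eta}\sum_{t=1}^T\mathbb E[w_tp_t]. \tag{A.8}$$
Because $2V/\kappa_\eta<\frac12$, inequalities (A.7) and (A.8) bound both expected sums uniformly in $T$. As $w_t\le2w_{t-1}$, it follows that
$$\sum_t\mathbb E[w_t(c)a_t]<\infty\qquad(c\in\mathcal C). \tag{A.9}$$

**Step 3: the length.** Let $S_0=B$ and $S_t=q(S_{t-1}+a_t)$. Since $|W_t-W_{t-1}|\le a_t$, induction gives $s_t(c)\le|W_t-c|+S_t$ for every $c\in\mathcal C$. Also, $S_t^\theta\le q^\theta S_{t-1}^\theta+a_t^\theta$ and $a_t^\theta\le\sqrt{a_t}+a_t$. Therefore
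$$\sum_{t=1}^TS_t^\theta\le C\Big(1+\sum_{t=1}^T\sqrt{a_t}+\sum_{t=1}^Ta_t\Big).$$

For any $\varepsilon>0$ and $c\in\mathcal C$, we have $\sqrt{a_t}\le\varepsilon s_t(c)^\theta+\varepsilon^{-1}w_t(c)a_t$. If $a_t\le1$, use this with the minimizing level in (A.6). If $a_t>1$, use $\sqrt{a_t}\le a_t$. In both cases,
$$\sqrt{a_t}\le\varepsilon\big(C\sqrt{a_t}+S_t^\theta\big)+a_t+\frac1\varepsilon\sum_{c\in\mathcal C}w_t(c)a_t .$$
Sum over $t\le T$, and fix $\varepsilon$ so small that the coefficient of $\sum_{t\le T}\sqrt{a_t}$ on the right is at most $\frac12$. Absorbing that term and letting $T\to\infty$ gives
$$\sum_t\sqrt{a_t}\le C\Big(1+\sum_ta_t+\sum_{c\in\mathcal C}\sum_tw_t(c)a_t\Big). \tag{A.10}$$
The right side has finite expectation by (A.5) and (A.9). Hence $\sum_t\mathbb ED_t<\infty$. The three series in the theorem converge because
$$\|x_t-x_{t-1}\|\le D_t,\qquad\|y_{t+1}-y_t\|\le D_t,\qquad\|z_{t+1}-z_t\|\le D_{t+1}+\gamma LD_t .$$

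Almost surely, then, $y_t$ and $z_t$ converge to a common point $z_*$, and $a_t\to0$. Thus $z_t\in Z$ for large $t$, and $\Theta(z_t)\to\Theta(z_*)$ by Lemma A.3. Inequality (A.2) and the closedness of $\partial\Theta$ give $0\in\partial\Theta(z_*)$. ∎

### A.4 The four standard estimators

*Proof of Proposition 2.3.* Here $R_t=\|y_t-y_{t-1}\|^2$, with $R_t=0$ for $t\le1$, and $I_t$ is a uniform batch of size $b$.

*SAGA and SAG.* These methods store points $\varphi_t^i$ and, after step $t$, replace $\varphi_t^i$ by $y_t$ for $i\in I_t$. Put $\Delta_i=\nabla H_i(y_t)-\nabla H_i(\varphi_t^i)$. Their errors are, respectively,
$$\frac1b\sum_{i\in I_t}\Delta_i-\frac1N\sum_i\Delta_i\qquad\text{and}\qquad-\frac1N\sum_{i\notin I_t}\Delta_i .$$
In both cases $\mathbb E_t\|e_t\|^2\le A_t:=\frac1N\sum_i\|\Delta_i\|^2$. Let $\Upsilon_t=\frac2N\sum_i\|\nabla H_i(y_{t-1})-\nabla H_i(\varphi_t^i)\|^2$. Then
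$$\mathbb E_t\Upsilon_{t+1}=2\Big(1-\frac bN\Big)A_t,\qquad A_t\le\frac{1+\varepsilon}2\Upsilon_t+\Big(1+\frac1\varepsilon\Big)\beta^2R_t\quad(\varepsilon>0).$$
The choices $\varepsilon=1$ and $\varepsilon=\frac b{2N}$ give (2.1) with $V_1=2\beta^2$, $\rho=\frac b{2N}$ and $V_\Upsilon=4N\beta^2/b$.

*SARAH.* The first estimate is exact, and we put $e_0=0$. At later steps the gradient is recomputed with a fixed probability $\rho$. Otherwise $e_t-e_{t-1}$ has conditional mean zero and second moment at most $\beta^2R_t$. Hence $\mathbb E_t\|e_t\|^2\le(1-\rho)(\|e_{t-1}\|^2+\beta^2R_t)$. Take $\Upsilon_t=\|e_{t-1}\|^2$ and $V_1=V_\Upsilon=\beta^2$.

*SVRG.* The error has the same form as for SAGA, with all $\varphi_t^i$ equal to an iterate at most $m$ steps old. So $\mathbb E_t\|e_t\|^2\le m\beta^2\sum_{j=0}^{m-1}R_{t-j}$. Put $\rho=\frac1{2m}$ and $\Upsilon_t=2m\beta^2\sum_{j\ge1}(1-\rho)^jR_{t-j}$. Since $(1-\rho)^j\ge\frac12$ for $j\le m$, (2.1) holds with $V_1=m\beta^2$ and $V_\Upsilon=2m\beta^2$. ∎
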